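# Sorted Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Locality-sensitive hashing (LSH) with data-independent hash functions answers $c$-approximate near-neighbor queries on $n$ Euclidean points in time about $n^{1/c^2}$. The optimal hashing exponent, $\rho=1/(2c^2-1)$, has been obtained by recursively fitting the hash functions to the data. We show that it is enough to sort the data. Every point set has one linear order, independent of the search radius, of $c$, and of the hash functions, with the following property. Keep the buckets of a data-independent Gaussian hash in this order, and let a query abandon each bucket at its first false candidate. Then, for every fixed $c>1$, $n^{\rho}\,\mathrm{polylog}\,n$ tables recover any given near neighbor with high probability. In high dimension, the success probability per table is optimal up to the polylogarithmic factor. The order comes from optimal transport and the analysis from Ehrhard's inequality.

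This ideal hash is slow to evaluate, so we also give an efficient version, whose order is computed for a given radius and $c$. It finds an approximate near neighbor in $\mathbb R^d$ in expected time $O(d\log d)+n^{\rho+o(1)}$, and its keys remain independent of the data.

**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms]: Geometrical problems and computations; E.2 [Data Storage Representations]: Hash-table representations

**General Terms.** Algorithms, Theory

**Keywords.** Near-neighbor search, Data-independent hashing, Optimal transport, Ehrhard's inequality

## 1. INTRODUCTION

Locality-sensitive hashing [15] turns similarity search into table lookups. Each input point is stored in $L$ hash tables, under keys that nearby points are likely to share. A query computes its own $L$ keys and checks the points filed under them. It should find the points within a radius $R$ while spending little time on *far* points, those beyond distance $cR$.

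The cost thus has two parts: computing keys and discarding far candidates. Dasgupta, Kumar, and Sarlós [12] made the first part cheap by means of Hadamard transforms. Their experiments also showed that much of the time goes into the second. Longer keys remove far candidates but require more tables, and the best balance for data-independent hash families is $L=n^{1/c^2+o(1)}$ [2, 23]. Andoni and Razenshteyn [6] lowered the exponent to $\rho=1/(2c^2-1)$ by abandoning fixed hash functions. Their structure is a tree that repeatedly extracts dense clusters, recenters them, and partitions again. A query must walk down this tree to learn where to look.

In this paper the hash functions stay fixed, and we change only the order of the points inside a bucket.

**Main results.** Fix $c>1$ and let $n$ be large. All probabilities refer to a query chosen independently of the random choices of the data structure.

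Our first algorithm, SortHash, sorts the input once and inserts it into ordinary tables built from a Gaussian hash. The order is a function of the point set alone. We prove that for every input point $x$ and every query $q$ within distance $R$ of it, with probability $n^{-\rho}/\mathrm{polylog}\,n$ a table puts $q$ in the bucket of $x$ *with no far point ahead of $x$* (Theorem 5). The query therefore recovers $x$ itself, and examines at most one far point per table. In sufficiently high dimension, no data-independent family and no ordering rule can guarantee more than $3n^{-\rho}$ (Theorem 11).

The hash used by SortHash is too slow in high dimension. Our second algorithm, PeelHash, is efficient (Theorem 9). It finds a point within $cR$ in expected time $O(d\log d)+n^{\rho+o(1)}$, and it can also report each point within $R$ at a cost proportional to the number of points within $cR$. After a random projection, it computes a suitable order for the given $R$ and $c$ in time $n^{1+\rho^2+o(1)}$. This is less than the $n^{1+\rho+o(1)}$ needed to fill the tables.

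Even sorting can be avoided. Every point set splits into $O_c(1/\epsilon)$ parts on which the ideal hash, with buckets in arbitrary order, has exponent $\rho+\epsilon$ (Theorem 10). Thus a constant number of bits per point holds all the data dependence that is needed.

We do not lower the exponent of [6]. We attain it with data-independent keys, for which the best published exponent on worst-case Euclidean inputs is, to our knowledge, $1/c^2$. This does not contradict the lower bound of [23], which concerns pairwise collision probabilities. Our buckets may hold many far points, provided that they come after $x$.

The gain has a simple source. The largest projection of a Gaussian vector on $n$ arbitrary unit vectors can be about $\sqrt{2\ln n}$. In our order, the unit vectors leading from a point to its predecessors have a largest projection with median at most $\sqrt{\ln n}$. This roughly halves the exponent, and a lower-tail version of the same estimate gives exactly $\rho$.

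## 2. RELATED WORK

LSH is due to Indyk and Motwani [15]. For Euclidean distance, Datar et al. [13] hashed random projections, and Andoni and Indyk [2] reached the exponent $1/c^2$ by ball carving. O'Donnell, Wu, and Zhou [23] proved the matching lower bound. The fast transform of Ailon and Chazelle [1] underlies the speedups in [12, 3, 16] and recent work on random features [19]. Christiani [11] studied how few hash evaluations suffice.

Data-dependent hashing was introduced by Andoni et al. [4], made optimal in [6, 7], and extended to a full time–space tradeoff in [5]. Closest in spirit to our work is that of Andoni, Razenshteyn, and Shekel Nosatzki [8]. They keep random bit sampling in Hamming space and store, at each trie node, a few points near the mean. This beats classical LSH but does not reach the optimal exponent. Our order also favors central points, but it is global. Pham and Liu [25] prune buckets by projection values, and Mou and Wang [21] sharpen the analysis of LSH for well-dispersed inputs.

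Our tools are known. Lemma 1 is the existence theorem of semi-discrete optimal transport [9]; transport maps have also been used to define statistical depth [10]. The hash is the Poisson functional representation [18] applied to Gaussians, and Lemma 4 is a variant of the Poisson matching lemma [17]. Hashing low-dimensional blocks follows [2]. The lower bound adapts the expansion arguments of [20, 24, 7].

## 3. BACKGROUND

Let $X\subset\mathbb R^d$ consist of $n$ distinct points. By scaling we take $R=1$. Write

$$\ell=\ln n,\qquad \rho=\frac1{2c^2-1},\qquad \kappa=\frac{c^2-1}{2},\qquad\text{so that}\quad 4\kappa\rho=1-\rho .$$

We assume $n\ge n_0(c)$. This threshold and all constants in $O,\Omega,\Theta$ depend only on $c$, and are uniform when $c$ ranges over a compact subset of $(1,\infty)$. Running times refer to a real RAM that can sample standard distributions.

**Gaussian measure.** Let $\gamma$ be the standard Gaussian measure and $\Phi$ the normal distribution function. For $u\ge0$,

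$$\frac{e^{-u^2/2}}{\sqrt{2\pi}\,(1+u)}\le\Phi(-u)\le e^{-u^2/2}.$$

In particular $\Phi^{-1}(1/n)\ge-\sqrt{2\ell}$. Given a *scale* $\tau>0$, let $\varphi_x$ be the density of $N(x,\tau^{-2}I)$ in the space containing $x$. Then

$$\int\min(\varphi_x,\varphi_p)=2\Phi\Big(-\frac{\tau\|x-p\|}2\Big),\qquad \int\sqrt{\varphi_x\varphi_p}=e^{-\tau^2\|x-p\|^2/8}.\tag{1}$$

Ehrhard's inequality [14] states that for convex sets $A,B$ of positive measure and $\theta\in(0,1)$,

$$\Phi^{-1}\big(\gamma((1-\theta)A+\theta B)\big)\ge(1-\theta)\,\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).\tag{2}$$

Prékopa's theorem [26] states that marginals of log-concave functions are log-concave.

**The Gaussian hash.** Split the coordinates into $k$ blocks of size $b$, and write $x=(x^1,\dots,x^k)$. For each block $j$, draw an independent Poisson process with Lebesgue intensity on $\mathbb R^b\times(0,\infty)$. The *value* for $x$ of a point $(u,E)$ of this process is $E/\varphi_{x^j}(u)$. Let $V_j(x)$ be the smallest value and $u_j$ the location attaining it. The hash of $x$ is

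$$h(x)=(u_1,\dots,u_k).$$

The pairs (location, value) form a Poisson process of intensity $\varphi_{x^j}(u)\,du\,dv$. Hence the values form a unit-rate Poisson process, $V_j(x)$ is exponential with mean one, and $h(x)$ has density $\varphi_x$. We call $h(x)$ the *center* of the bucket of $x$.

## 4. ALGORITHM SortHash

We first define the order and the algorithm. We then show that each point is exposed relative to its predecessors, and that an exposed point often shares a bucket with the query that no far predecessor enters.

**LEMMA 1** (see [9]). *For every set $Y\subset\mathbb R^d$ of at most $n$ points there is a potential $\psi:Y\to\mathbb R$ such that, for every $x\in Y$,*

$$\gamma\{g:\ \langle g,p-x\rangle\le\psi(p)-\psi(x)\ \text{ for all }p\in Y\}=1/|Y| .$$

*Moreover, $|\psi(p)-\psi(x)|\le\sqrt{2\ell}\,\|p-x\|$ for all $p,x\in Y$.*

PROOF. Consider the convex function

$$\Psi(\psi)=\mathbb E\max_{p\in Y}\big(\langle g,p\rangle-\psi(p)\big)+\frac1{|Y|}\sum_{p\in Y}\psi(p).$$

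It is unchanged when a constant is added to $\psi$. If $\min\psi=0$, it is at least $\max\psi/|Y|$. Hence it attains its minimum. Ties in the maximum have probability zero, so $\Psi$ is differentiable. Its derivative in $\psi(x)$ is $1/|Y|$ minus the measure in the statement, which proves the first claim.

For $p\ne x$, the set in the statement lies in a half-space of measure $\Phi\big((\psi(p)-\psi(x))/\|p-x\|\big)$. This measure is at least $1/n$, so $\psi(p)-\psi(x)\ge-\sqrt{2\ell}\,\|p-x\|$. Now exchange $p$ and $x$. □

Rescaling $X$ rescales its potential, so the resulting order does not depend on $R$.

**Algorithm 1 (SortHash).**

1. Sort $X$ by increasing $\psi$, breaking ties arbitrarily.
2. For $i=1,\dots,L$, draw $\tau$ uniformly from $[1,\ell]$, and draw a Gaussian hash $h_i$ with scale $\tau$ and $k=1$. Store every $x$ in bucket $h_i(x)$, keeping each bucket sorted.
3. On query $q$, read each bucket $h_i(q)$ from the front. Report its points until the first one at distance more than $c$ from $q$.

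For the analysis, set

$$\xi(\lambda)=\frac{2\rho(1-\rho)\ell}{\lambda},\qquad r_0=\frac{\sqrt\rho}{3},\qquad \tau_0=\sqrt{8\rho(1-\rho)\ell},\qquad \eta=\Phi(-\rho\sqrt{2\ell}).$$

Thus $\eta=\Omega(n^{-\rho^2}/\sqrt\ell)$. Let $\Lambda=\{\lambda>0:|\lambda-\xi(\lambda)|\le4\sqrt\ell/r_0\}$. On this compact interval, $\lambda$ and $\xi(\lambda)$ are $\Theta(\sqrt\ell)$, and $\lambda+\xi(\lambda)\ge\tau_0$. For $\delta\ge0$ define the convex set

$$K_{\lambda,\delta}(x,S)=\Big\{g:\ \langle g,p-x\rangle\le\frac\lambda2\|p-x\|^2+\kappa\,\xi(\lambda)+\delta\ \text{ for all }p\in S\Big\}.$$

We say that $x$ is *$\delta$-exposed relative to $S$* if $\gamma(K_{\lambda,\delta}(x,S))\ge\eta/4$ for every $\lambda\in\Lambda$. This property persists when $S$ shrinks or $\delta$ grows.

**LEMMA 2.** *Let $Y$ and $\psi$ be as in Lemma 1, let $x\in Y$ and $\delta\ge0$, and let $S\subseteq\{p\in Y:\psi(p)\le\psi(x)+\delta\}$. Then $\gamma(K_{\lambda,\delta}(x,S))\ge\eta$ for every $\lambda>0$.*

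PROOF. Define the convex sets

$$A=\{g:\langle g,p-x\rangle\le\delta\ \ \forall p\in S\},\qquad B=\{g:\langle g,p-x\rangle\le2\sqrt\ell\,\|p-x\|\ \ \forall p\in S\}.$$

Lemma 1 gives $\gamma(A)\ge1/n$. A union bound gives $\gamma(B)\ge1-n\Phi(-2\sqrt\ell)\ge1-1/n$. Apply (2) with $\theta=(1-\rho)/2$. The set $G=(1-\theta)A+\theta B$ satisfies

$$\Phi^{-1}(\gamma(G))\ge(1-2\theta)\,\Phi^{-1}(1/n)\ge-\rho\sqrt{2\ell},$$

so $\gamma(G)\ge\eta$. For $g\in G$ and $p\in S$,

$$\langle g,p-x\rangle\le\delta+(1-\rho)\sqrt\ell\,\|p-x\|\le\delta+\frac\lambda2\|p-x\|^2+\frac{(1-\rho)^2\ell}{2\lambda}.$$

The last term equals $\kappa\,\xi(\lambda)$ because $4\kappa\rho=1-\rho$. □

Exposure makes no reference to a query. The next lemma shows that it nevertheless supplies, for every nearby query, many centers that suit both $x$ and $q$ and suit no far point.

**LEMMA 3.** *Let $\ln\ell\le M\le\ell$ and $|S|\le n$, and let $x$ be $(M/\sqrt\ell)$-exposed relative to $S$. Let $\|q-x\|\le1$ and $F=\{p\in S:\|p-q\|>c\}$. For a scale $\tau$, put $\nu=\min(\varphi_x,\varphi_q)$ and*

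$$C=\{z:\ \varphi_p(z)\le e^{-M}\nu(z)\ \text{ for all }p\in F\}.$$

*There is an interval $I\subset[\tau_0,O(\sqrt\ell)]$ of length $\Omega(1/\sqrt\ell)$ such that, for every $\tau\in I$,*

$$\int_C\nu\ \ge\ n^{-\rho}e^{-O(M)}.$$

PROOF. Translate so that $x=0$, and let $r=\|q\|$.

Suppose first that $r\le r_0$, and take $I=[6\sqrt\ell,7\sqrt\ell]$. By (1),

$$\int\nu\ge2\Phi\big(-\tfrac76\sqrt{\rho\ell}\big)\ge2n^{-\rho}.$$

At each point outside $C$, some $p\in F$ has $\nu\le e^M\varphi_p$, and hence $\nu\le e^{M/2}\sqrt{\varphi_q\varphi_p}$. By (1) again, the integral of $\nu$ outside $C$ is at most $n\cdot n^{1/2}\cdot n^{-36/8}=n^{-3}$. This settles the case.

Now suppose that $r_0<r\le1$. Let $u=q/r$, $\delta=M/\sqrt\ell$, and $K_\lambda=K_{\lambda,\delta}(x,S)$.

*Step 1: a large slice.* Put $y(\lambda)=r(\lambda-\xi(\lambda))/2$. The hyperplane $\langle g,u\rangle=y(\lambda)$ cuts $K_\lambda$ into a lower and an upper part, whose measures are continuous in $\lambda$. At the left end of $\Lambda$ we have $y(\lambda)\le-2\sqrt\ell$. There the lower part has measure at most $n^{-2}<\eta/8$, so it is the smaller part. At the right end the upper part is the smaller. Fix $\lambda\in\Lambda$ at which the two measures are equal, and write $\xi=\xi(\lambda)$ and $y=y(\lambda)$.

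For real $s$, let $A_s=\{v\in u^\perp:v+su\in K_\lambda\}$ and

$$f(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,\gamma(A_s),$$

where $\gamma(A_s)$ is measured in $u^\perp$. The integral of $f$ on either side of $y$ is $\gamma(K_\lambda)/2$. By Prékopa's theorem, $s\mapsto\gamma(A_s)$ is log-concave, and $y$ is interior to its support. Hence there is a real $\sigma$ with

$$f(y+t)\le f(y)\,e^{\sigma t-t^2/2}\qquad\text{for all }t.$$

Integrating over a half-line on which $\sigma t\le0$ gives $\gamma(K_\lambda)/2\le f(y)\sqrt{\pi/2}$. That is,

$$\gamma(A_y)\ \ge\ \gamma(K_\lambda)\,e^{y^2/2}\ \ge\ \frac\eta4\,e^{y^2/2}.\tag{3}$$

*Step 2: centers in $C$.* Let $\Delta=(\delta+M/\tau_0)/\kappa=\Theta(M/\sqrt\ell)$ and

$$I=[\lambda+\xi+2\Delta,\ \lambda+\xi+4\Delta].$$

Fix $\tau\in I$, and let $Z$ be the set of all $z$ of the form

$$\tau z=v+(\tau/2+\zeta)\,q,\qquad v\in A_y,\quad 0\le\zeta\le\Delta .$$

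Such a $z$ is at least as close to $q$ as to $x$, so $\nu(z)=\varphi_x(z)$. We can also write $\tau z=g+\xi'q$, where

$$g=v+yu\in K_\lambda,\qquad \xi'=\frac\tau2+\zeta-\frac{\lambda-\xi}2 .$$

The choice of $I$ gives $\xi'\ge\xi+\Delta$ and $\tau-\xi'\ge\lambda$.

Let $p\in F$. Since $\|p-q\|>c$ and $r\le1$, we have $\langle q,p\rangle\le\|p\|^2/2-\kappa$. Therefore

$$\begin{aligned}
\ln\frac{\varphi_p(z)}{\varphi_x(z)}
&=\tau\Big(\langle g,p\rangle+\xi'\langle q,p\rangle-\frac\tau2\|p\|^2\Big)\\
&\le\tau\Big(\langle g,p\rangle-\frac\lambda2\|p\|^2-\kappa(\xi+\Delta)\Big)\\
&\le\tau(\delta-\kappa\Delta)=-\frac{\tau M}{\tau_0}\le-M .
\end{aligned}$$

Thus $Z\subseteq C$.

*Step 3: their mass.* Under $\varphi_x$, the vector $\tau z$ is standard Gaussian. Using (3),

$$\int_Z\nu=\gamma(A_y)\int_{r\tau/2}^{r(\tau/2+\Delta)}\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds
\ \ge\ \frac{\eta\,r_0\Delta}{4\sqrt{2\pi}}\exp\Big(\frac{y^2}2-\frac{r^2}2\Big(\frac{\lambda+\xi}2+3\Delta\Big)^2\Big).$$

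The dependence on $y$ cancels, because

$$r^2\Big(\frac{\lambda+\xi}2\Big)^2=y^2+r^2\lambda\xi\le y^2+2\rho(1-\rho)\ell .$$

The remaining terms in the exponent are $O(\Delta\sqrt\ell+\Delta^2)=O(M)$. Finally, $\eta\Delta=\Omega(n^{-\rho^2}/\ell)$ and $\ell\le e^M$. The integral is therefore at least

$$n^{-\rho^2-\rho(1-\rho)}e^{-O(M)}=n^{-\rho}e^{-O(M)}.\qquad\square$$

It remains to pass from centers to collisions. We allow any number of blocks, for use in Section 5.

**LEMMA 4.** *Let $h$ be a Gaussian hash with fixed scale and $k$ blocks. Fix $x$, $q$, and a set $F$ of at most $n$ points. Put $\mu_j=\min(\varphi_{x^j},\varphi_{q^j})$ and $\mu(z)=\prod_j\mu_j(z^j)$. Let $C'$ be a measurable set on which $\varphi_p\le(4\ell)^{-k}\mu$ for all $p\in F$. Then*

$$\Pr[h(q)=h(x)\notin h(F)]\ \ge\ e^{-4k}\int_{C'}\mu\ -\ kn^{-3}.$$

PROOF. Call a point $(u,E)$ of the $j$th process *shared* if $\mu_j(u)\le E\le2\mu_j(u)$ and it has the smallest value for both $x$ and $q$. There is at most one shared point.

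A point with $E$ in this range has value at most 2 for both $x$ and $q$. The region of all points with value at most 2 for $x$ or for $q$ has Lebesgue measure at most 4. By the Mecke formula for Poisson processes, a shared point occurs at location $u$ with density at least $e^{-4}\mu_j(u)$. By independence, with probability at least $e^{-4k}\int_{C'}\mu$ all blocks have shared points and their locations form some $z\in C'$. In that event $h(x)=h(q)=z$.

For $p\in F$, the values of these $k$ points have product at least $\mu(z)/\varphi_p(z)\ge(4\ell)^k$. So $h(p)=z$ forces $V_j(p)\ge4\ell$ for some $j$. The unconditional probability that this happens for some $p$ and $j$ is at most $nk\cdot n^{-4}$. □

We can now prove the main theorem.

**THEOREM 5.** *Order $X$ as in Algorithm 1, and let $h$ be one of its hash functions. For every $c>1$ with $n\ge n_0(c)$, every $x\in X$, and every $q$ with $\|q-x\|\le1$,*

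$$\Pr\left[\begin{array}{c}h(q)=h(x),\text{ and every point ahead of }x\\ \text{in this bucket is within distance }c\text{ of }q\end{array}\right]\ \ge\ \frac{n^{-1/(2c^2-1)}}{(\ln n)^{O(1)}} .$$

*Consequently, with $L=n^{\rho}(\ln n)^{O(1)}$ tables, SortHash reports $x$ with probability at least $1-1/n$ and examines at most $L$ far points.*

PROOF. Let $S$ be the set of predecessors of $x$. By Lemma 2, $x$ is $0$-exposed relative to $S$. Apply Lemma 3 with $M=\ln(4\ell)$. Its interval $I$ lies in $[1,\ell]$, so $\tau\in I$ with probability $\Omega(\ell^{-3/2})$. For such $\tau$, Lemma 4 with $k=1$ and $C'=C$ bounds the probability of the event from below by $n^{-\rho}\ell^{-O(1)}-n^{-3}$. This proves the first claim. The second follows because the tables are independent and each scan stops at its first far point. □

## 5. ALGORITHM PeelHash

SortHash has two expensive ingredients: a Gaussian hash in full dimension, and the potential $\psi$. In this section we replace the first by a hash with short blocks. We replace the second by testing exposure directly and peeling off the points that pass. Set

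$$b=\lceil\ell^{4/5}\rceil,\qquad k=\lceil\ell^{3/5}\rceil,\qquad m=bk,\qquad M=\ell^{4/5}\ln\ell .$$

Note that $\ell^{O(b+k)}=e^{O(M)}=n^{o(1)}$.

We use a fast Johnson–Lindenstrauss map into $\mathbb R^m$. It applies random signs and a Hadamard transform, keeps a rescaled random sample of $\mathrm{polylog}(nd)$ coordinates, and multiplies by a normalized dense Gaussian matrix. It takes expected time $O(d\log d)+\ell^{O(1)}$. With probability $1-n^{-3}$ it preserves the length of a fixed vector within a factor $1\pm\epsilon$, where $\epsilon=O(\sqrt{\ell/m})=O(\ell^{-1/5})$; see [1] and [12, Lemmas 1 and 2].

**Algorithm 2 (PeelHash).**

1. Apply this map and divide by $1+\epsilon$. Merge coinciding points into one record. From now on use $c'=c(1-\epsilon)/(1+\epsilon)$ in place of $c$.
2. Impose a randomly shifted grid of side $m$, and translate each cell to $[0,m)^m$.
3. Order the points of each cell by the procedure in Lemma 8.
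4. For $i=1,\dots,L$, draw a uniformly random orthogonal matrix $U_i$, a scale uniform in $[1,\ell]$, and a Gaussian hash $h_i$ with $k$ blocks. Store every $x$ under the key (cell of $x$, $h_i(U_ix)$), keeping each bucket sorted.
5. Map a query in the same way, and scan its buckets as in Algorithm 1, using distances in $\mathbb R^m$.

The next three lemmas are stated in $\mathbb R^m$ for a generic $c$. The first shows that the rotation makes the use of blocks nearly harmless.

**LEMMA 6.** *Let $x,q,S,F$ be as in Lemma 3, with the present value of $M$. Let $U$ and $h$ be drawn as in step 4. Then*

$$\Pr[h(Uq)=h(Ux)\notin h(UF)]\ge n^{-\rho}e^{-O(M)}.$$

PROOF. With probability $\Omega(\ell^{-3/2})$ the scale lies in the interval $I$ of Lemma 3. Fix such a $\tau$, so that $\tau=O(\sqrt\ell)$. Remove from $C$ all $z$ with $\|z-x\|>2\sqrt m/\tau$. This decreases $\int_C\nu$ by at most $e^{-m/2}\le n^{-3}$.

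Fix a remaining $z$, and let $a=z-(x+q)/2$. Then $\|a\|\le3\sqrt m/\tau$. Let $P_j$ be the orthogonal projection onto the subspace that $U$ maps to block $j$, and put

$$s_j=\tau^2\langle P_ja,\,q-x\rangle,\qquad s=\sum_js_j .$$

Let $\mu_U(z)$ be the function $\mu$ of Lemma 4 for the rotated points, evaluated at $Uz$. Since $s_j$ is the logarithm of the ratio of the two densities in block $j$,

$$\mu_U(z)=\sqrt{\varphi_x(z)\varphi_q(z)}\;e^{-\frac12\sum_j|s_j|}\ \ge\ \nu(z)\,e^{-\frac12\sum_j|s_j-s/k|}.$$

For a unit vector $v$, the variable $\|P_jv\|^2$ has a beta distribution with mean $1/k$ and variance at most $2/(km)$. Polarization, applied to the unit vectors along $a$ and $q-x$, gives

$$\mathbb E\sum_j|s_j-s/k|\le k\,\tau^2\|a\|\sqrt{\frac2{km}}\le3\tau\sqrt{2k}=O(\ell^{4/5}).$$

By Markov's inequality, $\mu_U(z)\ge e^{-3\tau\sqrt{2k}}\,\nu(z)$ with probability at least $1/2$ over $U$.

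Let $C'_U$ be the set of remaining $z$ for which this inequality holds. Since $3\tau\sqrt{2k}+k\ln(4\ell)\le M$, the set $UC'_U$ meets the hypothesis of Lemma 4. By Fubini's theorem,

$$\mathbb E_U\int_{C'_U}\mu_U\ \ge\ \tfrac12e^{-M}\Big(\int_C\nu-n^{-3}\Big).$$

Lemmas 3 and 4 complete the proof. □

**Evaluating the hash.** After step 2, every point has norm at most $m^{3/2}$. Restrict each Poisson process to locations in the box $[-2m^{3/2},2m^{3/2}]^b$, and generate its points in order of increasing $E$. For $1\le\tau\le\ell$, the density in a block is at most $\ell^b$. So all points of value at most $t$ occur among those with $E\le t\ell^b$, and the expected number of the latter is $t\,\ell^{O(b)}$.

A table keeps the points needed for $t=5\ell$. For a fixed input and block, the true minimizer is lost only if its value exceeds $5\ell$ or it lies outside the box. This has probability at most $2n^{-5}$. Each hash function thus takes expected space and evaluation time $\ell^{O(b)}$.

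To test exposure, we need the exact nearest-neighbor distance of a Gaussian perturbation of each point. This is cheap if the hash itself produces the perturbations.

**LEMMA 7.** *Let $S\subset[0,m)^m$ have at most $n$ points, and let $h$ be a fresh Gaussian hash with $k$ blocks and scale in $[1,\ell]$. In expected time $|S|\,e^{O(M)}$ one can compute $h(x)$ and $\min_{p\in S}\|h(x)-p\|$ for all $x\in S$, with failure probability at most $3k|S|n^{-5}$.*

PROOF. Work with the processes restricted to the box. Compute all minimizers, and abort if some $V_j(p)$ lies outside $[n^{-5},5\ell]$. The probability that we abort, or that some unrestricted minimizer lies outside the box, is at most $3k|S|n^{-5}$.

Consider a tuple with one Poisson point $(u_j,E_j)$ from each block, and let $z=(u_1,\dots,u_k)$. The product of its values for $p$ is $\prod_jE_j/\varphi_p(z)$, which increases with $\|z-p\|$. If $z=h(x)$, the product for $x$ is at most $Q=(5\ell)^k$. The same bound then holds for the point of $S$ nearest to $z$. It therefore suffices for each $p$ to enumerate its tuples with product at most $Q$, look them up in a dictionary of the centers $h(x)$, and update the smallest distance recorded for each center.

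Fix $p$. In block $j$ it needs only the points of value at most $t_j=Q/\prod_{i\ne j}V_i(p)$, and $t_j$ is independent of the $j$th process. The values in a block form a Poisson process of rate at most one, so

$$\mathbb E\big[V_i(p)^{-1};\ V_i(p)\ge n^{-5}\big]\le5\ell+1 .$$

Hence these points can be listed and sorted in expected time $\ell^{O(b+k)}$.

Enumerate the tuples by depth-first search, extending a partial tuple only if completing it with minimizers keeps the product at most $Q$. This costs $\ell^{O(1)}$ per tuple. The expected number of tuples is at most

$$\mathrm{vol}\Big\{v\in[n^{-5},\infty)^k:\prod_jv_j\le Q\Big\}\le Q\,(\ln Q+5k\ell)^{k-1}=\ell^{O(k)}.\qquad\square$$

**LEMMA 8.** *Let $Y\subset[0,m)^m$ have at most $n$ points. In expected time $|Y|\,n^{\rho^2}e^{O(M)}$ one can compute an order of $Y$ such that, with probability at least $1-|Y|n^{-3}$, every point is $O(1)$-exposed relative to its predecessors.*

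PROOF. Let $\Lambda'\subset\Lambda$ be the grid of spacing one that starts at the left end of $\Lambda$. Begin with $S=Y$ and perform $1+\lceil\sqrt{2\ell}\,m^{3/2}\rceil$ rounds, each with fresh randomness.

In a round, for each $\lambda\in\Lambda'$, run Lemma 7 on $S$ with scale $\lambda$, independently $\lceil100\ell/\eta\rceil$ times. In one run, $g=\lambda(h(x)-x)$ is standard Gaussian, and

$$\langle g,p-x\rangle-\frac\lambda2\|p-x\|^2=\frac\lambda2\big(\|h(x)-x\|^2-\|h(x)-p\|^2\big).$$

So the run decides, for every $x\in S$, whether $g\in K_{\lambda,1}(x,S)$. A point *passes* if, for every $\lambda\in\Lambda'$, this happens in at least an $\eta/2$ fraction of the runs. Remove all passing points from $S$ at the end of the round. In the final order, points removed later come earlier, and ties are broken arbitrarily.

There are $n^{\rho^2}\ell^{O(1)}\le n$ runs in total, which gives the time bound. By Chernoff bounds, a test with true probability at least $\eta$ falls below the threshold with probability at most $n^{-8}$. Likewise, a test with true probability below $\eta/4$ reaches the threshold with probability at most $n^{-8}$. With probability at least $1-|Y|n^{-3}$, no run fails and no test errs in these ways. Assume this.

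Let $\psi$ be the potential of $Y$. By Lemma 2, every $x\in S$ with $\psi(x)\ge\max_S\psi-1$ passes. So $\max_S\psi$ drops by at least one per round. By Lemma 1, the range of $\psi$ has length at most $\sqrt{2\ell}\,m^{3/2}$. Hence all points are removed.

Suppose $x$ is removed from $S$. Its predecessors lie in $S$, and $\gamma(K_{\lambda',1}(x,S))\ge\eta/4$ for all $\lambda'\in\Lambda'$. Given $\lambda\in\Lambda$, choose $\lambda'\in\Lambda'$ with $\lambda'\le\lambda\le\lambda'+1$. Then $\xi(\lambda')-\xi(\lambda)=O(1)$, so $K_{\lambda',1}(x,S)\subseteq K_{\lambda,O(1)}(x,S)$. □

**THEOREM 9.** *Fix $c>1$, and let $\beta=\exp\big(O((\ln n)^{4/5}\ln\ln n)\big)$. For a suitable $L\le n^\rho\beta$, PeelHash has expected preprocessing time $O(nd\log d)+n^{1+\rho}\beta$ and expected space $O(nd)+n^{1+\rho}\beta$. The key of a vector in each table does not depend on the input points. For every fixed query $q$:*

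1. *Each fixed $x\in X$ with $\|q-x\|\le R$ is reported with probability $1-o(1)$. With probability at least $1-n^{-2}$, all reported points are within $cR$ of $q$.*
2. *The expected query time is $O(d\log d)+n^\rho\beta\,(1+N)$, where $N$ is the number of input points within $cR$ of $q$. If the query stops at its first reported point, the expected time is $O(d\log d)+n^\rho\beta$.*

PROOF. With probability at least $1-n^{-2}$, the projection preserves all $n$ distances from $q$ within $1\pm\epsilon$. After step 1, $x$ is then within distance 1 of $q$, and every far point is beyond distance $c'$. In particular no far point is reported. The grid separates $x$ from $q$ with probability at most $\|x-q\|_1/m\le m^{-1/2}$. By Lemma 8, all cells are ordered correctly with probability at least $1-n^{-2}$.

Condition on good outcomes of steps 1–3; the hash functions are independent of these steps. Replacing $c$ by $c'$ increases $\rho$ by $O(\epsilon)$, and $n^{O(\epsilon)}=e^{O(M)}$. Since $M/\sqrt\ell\to\infty$, Lemma 6 applies to $x$ and its predecessors. Each table therefore reports $x$ with probability at least $n^{-\rho}e^{-O(M)}$, and $L=n^\rho e^{O(M)}\le n$ tables all fail with probability at most $1/n$. Truncating the Poisson processes changes some key with probability $O(kn^{-3})$.

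Step 3 takes expected time $n^{1+\rho^2}e^{O(M)}$ over all cells. Each key takes expected time $e^{O(M)}$ to compute, and each dictionary operation or distance computation takes $\ell^{O(1)}$. When the projection succeeds, a bucket scan reads at most $N+1$ records. Its failure adds only $Ln\cdot n^{-2}$ reads in expectation. A query that stops at its first reported point reads at most one record per bucket. □

## 6. EXTENSIONS

**Colors in place of an order.** A few bits of the potential already give almost the whole gain.

**THEOREM 10.** *Fix $c>1$. For every integer $J\ge J_0(c)$, the set $X$ can be colored with $J$ colors, independently of the hash $h$ of Algorithm 1, so that the following holds. For all $x\in X$ and $q$ with $\|q-x\|\le1$, with probability at least $n^{-\rho-O(1/J)}\ell^{-O(1)}$ we have $h(q)=h(x)$ and this bucket contains no far point of the color of $x$.*

PROOF. Let $D=\sqrt{3/(\rho(1-\rho))}$ and $\delta=D\sqrt{2\ell}/(J-1)$. Give $p$ the color $\lfloor\psi(p)/\delta\rfloor\bmod J$.

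Let $S=\{p:\psi(p)\le\psi(x)+\delta\}$. Apply Lemmas 2–4 with $k=1$ and $M=\max(\ln(4\ell),\delta\sqrt\ell)$, which is at most $\ell$ when $J_0$ is large. For $\tau\in I$, with probability at least $n^{-\rho-O(1/J)}\ell^{-O(1)}-n^{-3}$, the points $x$ and $q$ share a bucket containing no far point of $S$.

A point $p\notin S$ of the color of $x$ has $\psi(p)-\psi(x)\ge(J-1)\delta$. By Lemma 1, $\|p-x\|\ge D$. Since $h(p)$ and $h(x)$ have densities $\varphi_p$ and $\varphi_x$, they agree with probability at most

$$\int\min(\varphi_p,\varphi_x)\le e^{-\tau_0^2D^2/8}=n^{-3}.$$

All such points together cost at most $n^{-2}$, which is negligible when $J_0$ is large. Finally, $\tau\in I$ with probability $\Omega(\ell^{-3/2})$. □

One may thus build ordinary tables for each color and examine a single arbitrary point of each bucket.

**Angles and Hamming distance.** For unit vectors, distinguishing angle at most $\theta_1$ from angle more than $\theta_2$ is the Euclidean problem with $c=\sin(\theta_2/2)/\sin(\theta_1/2)$. On $\{0,1\}^d$, Hamming distance is squared Euclidean distance. So Theorems 5, 9, and 10 give the exponent $1/(2c-1)$ for Hamming approximation factor $c$.

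**Deletions.** The events in Theorems 5 and 10 persist when points other than $x$ are removed. An order or coloring computed once therefore serves every subset of $X$, with the original value of $n$.

## 7. A MATCHING LOWER BOUND

The success probability in Theorem 5 is optimal up to the polylogarithmic factor, even if each bucket may be ordered separately after the hash is known.

**THEOREM 11.** *Fix $c>1$ and $n\ge2$, and let $d$ be sufficiently large. Take any data-independent distribution on measurable hash functions on $\mathbb R^d$ with countable range, and any rule that orders the buckets as a function of $X$ and the hash. Then there are $X$, $x\in X$, and $q$ with $\|q-x\|\le1$ for which the event of Theorem 5 has probability at most $3n^{-\rho}$.*

PROOF. Choose $\alpha>1-1/c^2$ so close to $1-1/c^2$ that $\rho'=(1-\alpha)/(1+\alpha)$ satisfies $n^{-\rho'}\le\frac54n^{-\rho}$. Let $X$ consist of $n$ independent standard Gaussian vectors. Let $x$ be a uniformly random one of them, and let $q=\alpha x+\sqrt{1-\alpha^2}\,g$ with a fresh Gaussian $g$.

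Take the unit of length to be $\sqrt{2\theta d}$, where $1-\alpha<\theta<1/c^2$. For large $d$, with probability at least $5/6$, the point $x$ is within one unit of $q$ and all other points are far. On such instances, success requires that $h(q)=h(x)$ and that $x$ be first in its bucket. It suffices to bound the overall probability of this by $2n^{-\rho'}$ for each fixed $h$, since $\frac65\cdot2\cdot\frac54=3$.

Let $(Tf)(x)=\mathbb E f(\alpha x+\sqrt{1-\alpha^2}\,g)$ and $s=1+1/\alpha$. Gaussian hypercontractivity [22] gives $\|Tf\|_s\le\|f\|_{1+\alpha}$. Consider a cell $B$ of $h$, of Gaussian measure $w$.

If $w\le1/n$, then by Hölder's inequality its contribution is at most

$$\langle1_B,T1_B\rangle\le w^{2/(1+\alpha)}\le w\,n^{-\rho'}.$$

If $w>1/n$, only one input point can be first in $B$, so its contribution is at most

$$\frac1n\,\mathbb E\max_{p\in X}(T1_B)(p)\le n^{1/s-1}\|T1_B\|_s\le(w/n)^{1/(1+\alpha)}\le w\,n^{-\rho'}.$$

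Summing over the cells gives at most $n^{-\rho'}$, which is within the required bound. □

## 8. CONCLUSIONS

For Euclidean near-neighbor search, the exponent of data-dependent hashing can be reached without fitting any hash function to the data. One ordering of the input suffices, and a suitable ordering can be computed in less time than it takes to fill the tables.

Our results are asymptotic, and we have not tested the algorithms experimentally. The polylogarithmic overhead is proved for the number of tables of SortHash; the running time of PeelHash carries the larger factor $\beta$. We treat only the balanced point of the time–space tradeoff. It remains open how much the same order helps the cheaper hashes used in practice, such as those of [13, 12, 3].
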